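# Functional observers of bounded order in large-scale sparse networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A functional observer estimates selected variables of a dynamical network without reconstructing the rest. We ask whether the cost of observing one node can be made independent of the network size $n$ by measuring an arbitrarily small fraction $\sigma$ of the nodes. For every linear network with in-degree at most $\Delta$ and arbitrary weights, we show that at most $\sigma n$ well-chosen additional sensors give each functionally observable target an exact observer of order at most $(\Delta+2)/\sigma$, with prescribed poles. For $\Delta\ge4$ and $\sigma\le1/8$, this is optimal in the worst case up to a constant factor. Randomly added sensors also give bounded order to the functionally observable nodes, apart from an arbitrarily small expected fraction of the network, but the worst-case order becomes exponential in $1/\sigma$. Whether the observer can also read a bounded number of sensors depends on geometry. Consider connected vertex-transitive networks of bounded degree, with self-links, generic weights, and random sensors. Most nodes then have observers of bounded order reading boundedly many sensors, at every positive sensor density, if and only if the networks are amenable.

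---

Monitoring a large network usually means following a few of its variables. Functional observers are designed for this task [1–3], and graph-theoretic tests can decide whether a set of sensors admits one [4, 5]. Their practical value rests on the expectation that a single target is much cheaper to estimate than the whole state.

Montanari, Duan, Aguirre, and Motter [4] examined this expectation in large-scale networks. Their design estimates the targets together with a set of auxiliary nodes. They first placed enough sensors for functional observability and then added more, either at random or by optimization. In their simulations, the observer order decreased with the number of sensors, and optimized placement outperformed random placement. At fixed sensor density and a fixed number of targets, the ratio of observer order to system dimension tended to decrease with network size, but only weakly in well-connected scale-free networks [4, Fig. 3]. This raises a basic question: *at a fixed sensor density, must the cost of observing one node grow with the network?*

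Existing theory does not settle this question. Classical bounds are expressed through observability indices [1, 6], which can themselves be proportional to $n$. For a given system, the minimum order is known for one target [7], and Fernando has recently determined it for several targets with assignable poles [8, 9]. These results take the sensors as given and supply no bound in terms of sparsity and sensor density. The dual trade-off between actuators and the controllability index has been studied through graph partitions [10]. That approach assumes generic weights, which excludes Laplacian coupling and identical subsystems. Decoupling a network along the boundaries of a partition [11] allows arbitrary weights, but it is economical only if the boundaries are small.

Here we answer the question in three steps, allowing the observer state to track arbitrary linear combinations of nodes. First, we prove a worst-case optimal trade-off between sensors and order, valid for all weights and all topologies of bounded in-degree. Second, we show that random placement on these networks also gives bounded order for most targets, although it can be exponentially worse. Third, we count the sensors that an observer reads and, for bounded-degree vertex-transitive networks with self-links and generic weights, identify when this number can stay bounded as well. The closest precedent we know for the third step is the work of El Alaoui and A. Montanari [12], who showed that a little random side information makes statistical estimation local on amenable graphs. Amenability also governs local coordination in social networks [13].

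## Results

**Order and size of a functional observer.** Consider the system

$$\dot{\boldsymbol x}=A\boldsymbol x+B\boldsymbol u,\qquad \boldsymbol y=C\boldsymbol x,\qquad \boldsymbol x\in\mathbb R^n.$$

Its inference graph has a link $u\to v$ if $A_{vu}\ne0$. Self-links are not counted in degrees. The rows of $C$ are the coordinate rows $\boldsymbol e_v$ of the sensor nodes $v\in\mathcal S$. A target $z=\boldsymbol f\boldsymbol x$ is functionally observable if $\boldsymbol f$ lies in the row space of the observability matrix. For a target node $t$, we have $\boldsymbol f=\boldsymbol e_t$.

A *functional observer* of order $k$ is a system

$$\dot{\boldsymbol w}=N\boldsymbol w+J\boldsymbol y+H\boldsymbol u,\qquad \hat z=D\boldsymbol w+E\boldsymbol y,\qquad \boldsymbol w\in\mathbb R^k,$$

in which $N$ is Hurwitz and, for some matrix $T$,

$$TA=NT+JC,\qquad \boldsymbol f=DT+EC,\qquad H=TB.\tag{1}$$

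The error $\boldsymbol w-T\boldsymbol x$ then evolves under $N$, so $\hat z-z\to0$ for all inputs and initial states.

An observer need not use every sensor. If it reads $q'$ of them, we define its *size* as $(q'+1)(k+1)$. This is the number of coefficients in the numerators and the common denominator of its transfer function from $\boldsymbol y$ to $\hat z$.

**Trade-off between sensors and order.** Our first result is that sparsity alone is enough to remove the dependence of the order on $n$.

> *In a network with in-degree at most $\Delta$, arbitrary weights, and any initial sensors, one can add at most $\sigma n$ sensors so that every functionally observable target has an observer of order at most $(\Delta+2)/\sigma$, with freely prescribed stable poles.*

The sensors are found in one pass through the nodes by Algorithm 1 (Methods), without knowledge of the targets. Running $r$ such observers in parallel estimates $r$ targets with order at most $r(\Delta+2)/\sigma$. The system does not have to be observable.

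For $\Delta\ge4$ and $\sigma\le1/8$, there are networks in which every placement leaves $n/8$ nodes needing order at least $\Delta/(64\sigma)$. The worst-case order is therefore $\Theta(\Delta/\sigma)$. Both bounds are proved in Theorem 1 (Supporting Information, Section II), which also covers networks with hubs.

The proof rests on a dichotomy for each node. Either measuring it would supply many new independent derivatives, or it obeys a short recurrence modulo the existing measurements. The first case can occur only a few times as sensors are added. Once every node is in the second case, sparsity forces the recurrences to remain consistent with the network equations indefinitely. Higher derivatives of the outputs then contain no further information.

**Random sensor placement.** Bounded order can also be obtained without knowing the weights when the sensors are placed.

> *In a network with in-degree at most $\Delta$ and arbitrary weights, add a sensor at each node independently with probability $\sigma$. Apart from an expected $\varepsilon n$ exceptions, every node that was functionally observable beforehand then has an observer whose order depends only on $\Delta$, $\sigma$, and $\varepsilon$.*

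For fixed $\Delta\ge2$ and $\varepsilon<1/4$, the best such bound is $\exp(\sigma^{-1+o(1)})$ as $\sigma\to0$ (Theorem 2, Section III). The advantage of optimized over random placement seen in [4, Fig. 3F] is thus exponential in the worst case.

**Network geometry and observer size.** An observer of small order may still read sensors throughout the network. A family of networks is *amenable*, or hyperfinite [14], if its members can be cut into parts of bounded size by removing an arbitrarily small number of links per node. Examples are lattices of fixed dimension and planar graphs of bounded degree [15]. At the opposite extreme are expanders, in which every set containing up to half of the nodes has a boundary proportional to its size [16].

> *In amenable networks of bounded in- and out-degree and arbitrary weights, the preceding result holds with observers of bounded size. In bounded-degree expanders with self-links, generic weights, and sufficiently low sensor density, most nodes need size at least proportional to $n$, wherever the sensors are placed.*

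These statements are Theorems 3 and 4 (Section IV). For connected vertex-transitive networks of bounded degree, with self-links and generic weights, they combine into an exact criterion. Random sensors of every positive density give most nodes observers of bounded size if and only if the family is amenable (Corollary 1).

Theorem 4 also separates our observers from those that estimate auxiliary nodes. On bounded-degree expanders with sparse random sensors, the design of [4] needs order proportional to $n$ for a typical target, whereas Theorem 2 gives bounded order.

## Discussion

The two costs of observing a target behave differently in large networks. The order is controlled by sparsity and sensor density, whatever the weights and the global topology. The number of sensors read depends on the boundaries of node sets. In amenable networks, a typical observer needs only the sensors and equations of a bounded region, and it remains exact if the equations elsewhere change. In expanders with self-links, generic weights, and sparse sensors, a typical observer of bounded order must read a positive fraction of the network.

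These results concern exact linear models. We do not bound the observer gains, and hence make no claim about sensitivity to noise or modeling errors. Two other questions remain open. Our bounds for random placement differ by a squared logarithm in the exponent, and our lower bound on size is proved only for generic weights with self-links.

## Methods

**Observer design.** Let $a(s)=s^k+\sum_{j<k}a_js^j$ be a real Hurwitz polynomial, and suppose that the linear equation

$$\boldsymbol f\,a(A)=\sum_{j=0}^k\boldsymbol\beta_jCA^j\tag{2}$$

can be solved for the rows $\boldsymbol\beta_j$. Put $E=\boldsymbol\beta_k$, $\boldsymbol\gamma_j=\boldsymbol\beta_j-a_jE$, and

$$\boldsymbol\theta_1=\boldsymbol f-EC,\qquad \boldsymbol\theta_{i+1}=\boldsymbol\theta_iA+a_{k-i}\boldsymbol\theta_1-\boldsymbol\gamma_{k-i}C\quad(1\le i\le k).$$

Then $\boldsymbol\theta_{k+1}=\boldsymbol\theta_1a(A)-\sum_{j<k}\boldsymbol\gamma_jCA^j=0$. Let $T$ have rows $\boldsymbol\theta_1,\dots,\boldsymbol\theta_k$. The recursion reads $TA=NT+JC$, where $N$ is a companion matrix of $a$ and row $i$ of $J$ is $\boldsymbol\gamma_{k-i}$. Taking $D=[1\;0\;\cdots\;0]$ and $H=TB$ gives (1).

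**Sensor placement algorithm.** The following procedure takes polynomially many arithmetic operations.

> **Algorithm 1.** Sensor placement for bounded order
>
> **input:** matrix $A$, initial sensors $\mathcal S_0$, integers $\Delta,d\ge1$
>
> **output:** sensor set $\mathcal S$
>
> 1. Initialize $\mathcal S\leftarrow\mathcal S_0$.
> 2. For each node with more than $\Delta$ predecessors, add all but $\Delta$ of those predecessors to $\mathcal S$.
> 3. For each node $u$ in turn, add $u$ to $\mathcal S$ if doing so increases the rank of $\{\boldsymbol e_vA^j:v\in\mathcal S,\ 0\le j\le d\}$ by $d+1$.

**Networks used for the lower bounds on order.** A *test forest* is a disjoint union of trees whose links point toward the roots. The link weights are nonzero, the diagonal entries of $A$ are positive and distinct, and $\mathcal S_0$ is the set of roots. We use two kinds of trees. A *spider* consists of $\Delta$ directed paths, called legs, each having $\ell$ nodes and feeding a common root. A *complete tree* has height $\ell$, and each of its nonleaf nodes has $\Delta$ predecessors.

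## References

1. D. G. Luenberger, Observers for multivariable systems. *IEEE Trans. Autom. Control* **11**, 190 (1966).
2. M. Darouach, Existence and design of functional observers for linear systems. *IEEE Trans. Autom. Control* **45**, 940 (2000).
3. T. Fernando, H. Trinh, L. Jennings, Functional observability and the design of minimum order linear functional observers. *IEEE Trans. Autom. Control* **55**, 1268 (2010).
4. A. N. Montanari, C. Duan, L. A. Aguirre, A. E. Motter, Functional observability and target state estimation in large-scale networks. *Proc. Natl. Acad. Sci. U.S.A.* **119**, e2113750119 (2022).
5. Y. Zhang, T. Fernando, M. Darouach, Functional observability, structural functional observability, and optimal sensor placement. *IEEE Trans. Autom. Control* **70** (2025).
6. C.-C. Tsui, A new algorithm for the design of multifunctional observers. *IEEE Trans. Autom. Control* **30**, 89 (1985).
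7. F. Rotella, I. Zambettakis, Minimal single linear functional observers for linear systems. *Automatica* **47**, 164 (2011).
8. T. Fernando, A minimum-order functional observer beyond the Darouach and Luenberger constructions. arXiv:2609.33615 (2026).
9. T. Fernando, Complete characterization of minimum-order functional observers from Darouach to Luenberger. arXiv:2609.37992 (2026).
10. S. Pequito, V. M. Preciado, A.-L. Barabási, G. J. Pappas, Trade-offs between driving nodes and time-to-control in complex networks. *Sci. Rep.* **7**, 39978 (2017).
11. F. Pasqualetti, S. Zampieri, F. Bullo, Controllability metrics, limitations and algorithms for complex networks. *IEEE Trans. Control Netw. Syst.* **1**, 40 (2014).
12. A. El Alaoui, A. Montanari, On the computational tractability of statistical estimation on amenable graphs. arXiv:1904.03313 (2019).
13. T. Hutchcroft, O. Rospuskova, O. Tamuz, Local coordination and the geometry of social networks. arXiv:2602.12571 (2026).
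14. G. Elek, Finite graphs and amenability. arXiv:1204.0449 (2012).
15. R. J. Lipton, R. E. Tarjan, Applications of a planar separator theorem. *SIAM J. Comput.* **9**, 615 (1980).
16. S. Hoory, N. Linial, A. Wigderson, Expander graphs and their applications. *Bull. Am. Math. Soc.* **43**, 439 (2006).
17. C.-T. Lin, Structural controllability. *IEEE Trans. Autom. Control* **19**, 201 (1974).
18. A. Montanari, Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* **19**, 385 (2008).
19. A. Coja-Oghlan, A. A. Ergür, P. Gao, S. Hetterich, M. Rolvien, The rank of sparse random matrices. *Proc. ACM-SIAM Symp. Discrete Algorithms* (2020).
20. I. Benjamini, R. Lyons, Y. Peres, O. Schramm, Group-invariant percolation on graphs. *Geom. Funct. Anal.* **9**, 29 (1999).

---

# Supporting Information

**Notation.** The node set is $\mathcal X=\{1,\dots,n\}$. A predecessor of $v$ is a node $u\ne v$ with $A_{vu}\ne0$, and $\Delta_v$ is the number of predecessors of $v$. For $\mathcal Y\subseteq\mathcal X$, let $\partial\mathcal Y$ be the set of nodes outside $\mathcal Y$ with a link into $\mathcal Y$. We write $\overline{\mathcal Y}=\mathcal Y\cup\partial\mathcal Y$, and $A_{\mathcal Y}$ for the principal submatrix on $\mathcal Y$. Connectedness ignores link directions. A random set of density $h$ contains each node independently with probability $h$.

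Define the spaces of row vectors

$$W_k(\mathcal Y)=\operatorname{span}\{\boldsymbol e_vA^j:v\in\mathcal Y,\ 0\le j\le k\}.$$

Thus $W_\infty(\mathcal S)$ is the row space of the observability matrix, and it is invariant under right multiplication by $A$. For subspaces $U$ and $W$, put $\dim(U\mid W)=\dim(U+W)-\dim W$. This quantity is nondecreasing and subadditive in $U$, and nonincreasing in $W$.

## I. Background on single-target observers

The following criterion is classical [1, 7].

**Lemma 1.** *Let $a$ be a real monic Hurwitz polynomial of degree $k$. The target $\boldsymbol f\boldsymbol x$ has an observer that reads $\mathcal S$ and has characteristic polynomial $a$ if and only if $\boldsymbol f\,a(A)\in W_k(\mathcal S)$.*

*Proof.* Sufficiency is the construction following (2). Conversely, (1) and induction on $j$ show that the rows of $TA^j-N^jT$ lie in $W_j(\mathcal S)$. Since $a(N)=0$, the rows of $Ta(A)$ lie in $W_k(\mathcal S)$. Hence so does $\boldsymbol f\,a(A)=DTa(A)+ECa(A)$. ∎

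**Definition 1.** A node $t$ is *$k$-observable* from $\mathcal S$ if $W_k(t)\subseteq W_k(\mathcal S)$. It is *$d$-dependent* on $\mathcal S$ if $\boldsymbol e_tg(A)\in W_d(\mathcal S)$ for some nonzero polynomial $g$ of degree at most $d$, or equivalently if $\dim(W_d(t)\mid W_d(\mathcal S))\le d$.

Both properties persist when $\mathcal S$ is enlarged. By Lemma 1, a $k$-observable node has observers of order $k$ with any prescribed real Hurwitz characteristic polynomial.

**Definition 2.** The weights are *generic* if the nonzero entries of $A$ are algebraically independent over $\mathbb Q$. On a fixed graph, this holds for almost every choice of weights.

We use one consequence of Lin's theorem [17]. If the weights are generic, every node has a self-link, and every node has a directed path to a sensor, then the system is observable.

## II. Trade-off between sensors and order

**Theorem 1.**

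*(a) Let $A$ and $\mathcal S_0$ be arbitrary, let $\Delta,d\ge1$ be integers, and put*

$$k=(\Delta+2)d,\qquad \kappa_\Delta=\sum_v\max(\Delta_v-\Delta,0).$$

*Algorithm 1 adds at most $n/(d+1)+\kappa_\Delta$ sensors, and its output satisfies $W_k(\mathcal S)=W_\infty(\mathcal S)$. Every target functionally observable from $\mathcal S$ has observers of order $k$ with prescribed stable poles.*

*(b) For $\Delta\ge4$ and $0<\sigma\le1/8$, there are arbitrarily large observable networks of in-degree at most $\Delta$ with the following property. After any addition of at most $\sigma n$ sensors, at least $n/8$ nodes have no observer of order less than $\Delta/(64\sigma)$.*

For in-degree at most $\Delta$ and $0<\sigma\le1$, taking $d=\lfloor1/\sigma\rfloor$ gives the statement in the main text. Part (a) rests on Lemma 2, which we state in a local form for later use. Part (b) rests on Lemma 3.

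**Lemma 2** (Extension of recurrences). *Let $\mathcal P,\mathcal V\subseteq\mathcal X$ satisfy $\partial\mathcal P\subseteq\mathcal V$. Suppose that every node of $\mathcal P$ is $d$-dependent on $\mathcal V$ and has at most $\Delta$ predecessors outside $\mathcal V$. If $\boldsymbol x$ is annihilated by $W_{(\Delta+2)d}(\mathcal V)$, then $A_{\mathcal P}^i\boldsymbol x_{\mathcal P}$ vanishes on $\mathcal V\cap\mathcal P$ for every $i\ge0$.*

*Proof.* Put $b=(\Delta+1)d$ and $\xi_u(i)=\boldsymbol e_uA^i\boldsymbol x$. Let polynomials act on sequences through the shift $i\mapsto i+1$. For each $u\in\overline{\mathcal P}$, choose a polynomial $g_u$ as in Definition 1, taking $g_u=1$ if $u\in\mathcal V$. For $0\le i\le b$, we have $\boldsymbol e_ug_u(A)A^i\in W_{d+b}(\mathcal V)$, and therefore

$$(g_u\xi_u)(i)=0\qquad(0\le i\le b).$$

Let $\eta_u$ be the unique infinite sequence that is annihilated by $g_u$ and shares its first $\deg g_u$ terms with $\xi_u$. Then $\eta_u(i)=\xi_u(i)$ for $0\le i\le b$. Moreover, $\eta_u$ is identically zero for $u\in\mathcal V$.

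For $v\in\mathcal P$, consider the residual

$$\rho_v(i)=\eta_v(i+1)-\sum_{u\in\overline{\mathcal P}}A_{vu}\eta_u(i).$$

Its first $b$ terms vanish, because the sequences $\xi_u$ have zero residual. It is also annihilated by the product of $g_v$ and the polynomials $g_u$ of the predecessors of $v$ outside $\mathcal V$. This product is nonzero and has degree at most $b$. Hence $\rho_v$ is identically zero.

Since $\eta_u=0$ on $\partial\mathcal P$, it follows that $\boldsymbol\eta_{\mathcal P}(i)=A_{\mathcal P}^i\boldsymbol x_{\mathcal P}$ for all $i$. This sequence vanishes on $\mathcal V\cap\mathcal P$. ∎

**Lemma 3** (Orders in a test forest). *A test forest is observable from its roots. Let $\mathcal S\supseteq\mathcal S_0$, let $o$ be a root, and let $\mathcal Y$ be the set of nodes whose path to $o$ contains no sensor other than $o$. For $t\in\mathcal Y\setminus\{o\}$, the order of any observer of $t$ is at least the number of nodes of $\mathcal Y$, including $o$, whose path to $o$ avoids $t$.*

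*Proof.* Write $\lambda_w=A_{ww}$. Set $x_w=1$, set $x_v=A_{vu}x_u/(\lambda_w-\lambda_v)$ along each link $u\to v$ of the path from $w$ to its root, and set all other entries to zero. This gives an eigenvector $\boldsymbol x^w$ for $\lambda_w$ whose support is exactly that path. The eigenvalues are distinct and each eigenvector is nonzero at a root, so the system is observable.

Deleting the links from sensors to other nodes replaces $A$ by a matrix $A-GC$. This preserves (1) if $J$ is replaced by $J-TG$. We may thus assume that $\mathcal Y$ is a separate tree whose only sensor is $o$.

For an observer of order $k$, Lemma 1 gives $\boldsymbol e_ta(A)=\sum_{v\in\mathcal S}\boldsymbol e_vb_v(A)$ with $\deg b_v\le k$. Multiplying by $\boldsymbol x^w$, for $w\in\mathcal Y$, yields

$$a(\lambda_w)x^w_t=b_o(\lambda_w)x^w_o.$$

Since $a$ is Hurwitz and $\lambda_t>0$, the case $w=t$ shows that $b_o\ne0$. Each $w$ whose path avoids $t$ gives a distinct root $\lambda_w$ of $b_o$. There are therefore at most $k$ such nodes. ∎

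*Proof of Theorem 1.* (a) Step 2 adds at most $\kappa_\Delta$ sensors. Each addition in step 3 increases $\dim W_d(\mathcal S)\le n$ by $d+1$, so there are at most $n/(d+1)$ of them. At termination, every node is $d$-dependent on $\mathcal S$ and has at most $\Delta$ unmeasured predecessors.

Apply Lemma 2 with $\mathcal P=\mathcal X$ and $\mathcal V=\mathcal S$. Every vector annihilated by $W_k(\mathcal S)$ is annihilated by $W_\infty(\mathcal S)$, so these spaces coincide. If $\boldsymbol f\in W_\infty(\mathcal S)$, then $\boldsymbol f\,a(A)\in W_k(\mathcal S)$ for every polynomial $a$, and Lemma 1 applies.

(b) Take $\nu$ spiders with $\ell=\lfloor1/(8\sigma)\rfloor\ge1/(16\sigma)$. Then $n\le2\nu\Delta\ell$, so at most $\nu\Delta/4$ sensors are added and at least $3\nu\Delta/4$ legs remain free of sensors.

Spiders with fewer than $\Delta/2$ free legs contain at most $\nu\Delta/2$ free legs in total. The other spiders thus contain at least $\nu\Delta/4$ free legs, which have at least $n/8$ nodes. By Lemma 3, each of these nodes needs order at least

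$$(\Delta/2-1)\ell\ge\Delta\ell/4\ge\Delta/(64\sigma).\qquad∎$$

## III. Random sensor placement

**Theorem 2.** *Let $\mathcal S$ be the union of a fixed set $\mathcal S_0$ and a random set of density $\sigma$.*

*(a) For $\Delta\ge1$ and $\sigma,\varepsilon\in(0,1/2]$, there is an integer $k=k(\Delta,\sigma,\varepsilon)$ with*

$$\log k=O\!\left(\frac{\log(\Delta+1)}{\sigma}\,\log^2\frac1{\sigma\varepsilon}\right)$$

*such that the following holds for every $A$ of in-degree at most $\Delta$ and every $\mathcal S_0$. The expected number of nodes that are functionally observable from $\mathcal S_0$ but not $k$-observable from $\mathcal S$ is at most $\varepsilon n$.*

*(b) For $\Delta\ge2$ and $0<\sigma\le1/4$, there are arbitrarily large networks of in-degree at most $\Delta$, observable from $\mathcal S_0$, in which an expected number of at least $n/4$ nodes have no observer of order less than $\frac14\Delta^{\lfloor1/(4\sigma)\rfloor}$.*

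For part (a), we show that the random sensors recover almost all the information that the sensors of Algorithm 1 would supply. We use the following linear-algebraic form of the pinning argument of [18, 19].

**Lemma 4** (Random sampling). *Fix a subspace $W$ and a node set $\mathcal Y$. If $\mathcal R$ is a random set of density $h$, then*

$$h\sum_{v\in\mathcal Y}\mathbb E\dim\big(W_k(v)\mid W+W_k(\mathcal R\cap\mathcal Y)\big)\le\dim\big(W_k(\mathcal Y)\mid W\big).$$

*Proof.* Let $\mathcal R_{<v}=\{u\in\mathcal R\cap\mathcal Y:u<v\}$. The right-hand side is at least

$$\dim\big(W_k(\mathcal R\cap\mathcal Y)\mid W\big)=\sum_{v\in\mathcal Y}\mathbf 1_{v\in\mathcal R}\,\dim\big(W_k(v)\mid W+W_k(\mathcal R_{<v})\big).$$

The two factors in each term are independent. The second is at least $\dim(W_k(v)\mid W+W_k(\mathcal R\cap\mathcal Y))$. Taking expectations proves the claim. ∎

*Proof of Theorem 2.* (a) Let $m$ be the least positive integer with $(m+1)2^{-m}\le\sigma\varepsilon/2$, and put

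$$h=\frac{\sigma}{m+1},\quad w=\left\lceil\frac2h\right\rceil,\quad L=mw,\quad d=\left\lceil\frac{2(\Delta+1)^L}{h\varepsilon}\right\rceil,\quad k=(\Delta+2)d.$$

Since $m=O(\log(1/(\sigma\varepsilon)))$ and $L=O(m^2/\sigma)$, this $k$ satisfies the stated bound.

Let $\mathcal R_1,\dots,\mathcal R_{m+1}$ be independent random sets of density $h$, and put $\mathcal S_i=\mathcal S_0\cup\mathcal R_1\cup\dots\cup\mathcal R_i$. The union of the $\mathcal R_i$ has density at most $\sigma$. By monotonicity, it suffices to prove the claim for $\mathcal S_{m+1}$.

Let $\mathcal B_0$ be the deterministic set that Algorithm 1 would add to $\mathcal S_0$. Theorem 1 gives

$$W_\infty(\mathcal S_0)\subseteq W_k(\mathcal S_0)+W_k(\mathcal B_0).\tag{3}$$

Define $\mathcal B_{j+1}=\overline{\mathcal B_j}$ and $Z=W_0(\mathcal B_L)$. Then

$$\dim Z=|\mathcal B_L|\le(\Delta+1)^Ln/d\le h\varepsilon n/2.\tag{4}$$

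For $v\in\mathcal B_j$, we have $\boldsymbol e_vA^{i+1}=\sum_{u\in\mathcal B_j\cup\partial\mathcal B_j}A_{vu}\boldsymbol e_uA^i$. Induction on $i$ therefore gives

$$W_k(\mathcal B_j)\subseteq Z+W_k(\partial\mathcal B_j)\qquad(0\le j<L).\tag{5}$$

For $0\le i\le m$, set

$$\psi_i=\dim\big(W_k(\mathcal B_{L-iw})\mid Z+W_k(\mathcal S_i)\big).$$

Fix $i<m$. The $w$ layers $\partial\mathcal B_j$ with $L-(i+1)w\le j<L-iw$ are disjoint subsets of $\mathcal B_{L-iw}$. For each of them, (5) and subadditivity give

$$\psi_{i+1}\le\sum_{v\in\partial\mathcal B_j}\dim\big(W_k(v)\mid Z+W_k(\mathcal S_{i+1})\big).$$

Sum over the layers and apply Lemma 4, conditionally on $\mathcal S_i$, with $\mathcal Y=\mathcal B_{L-iw}$ and $W=Z+W_k(\mathcal S_i)$. This yields

$$hw\,\mathbb E[\psi_{i+1}\mid\mathcal S_i]\le\psi_i.$$

Since $hw\ge2$ and $\psi_0\le n$, we obtain $\mathbb E\psi_m\le2^{-m}n\le h\varepsilon n/2$.

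Now let $\mathcal Y$ be the set of nodes functionally observable from $\mathcal S_0$, so that $W_k(\mathcal Y)\subseteq W_\infty(\mathcal S_0)$. By (3) and (4),

$$\mathbb E\dim\big(W_k(\mathcal Y)\mid W_k(\mathcal S_m)\big)\le\mathbb E\psi_m+\dim Z\le h\varepsilon n.$$

A final application of Lemma 4, with $\mathcal R_{m+1}$, gives

$$\sum_{t\in\mathcal Y}\mathbb E\dim\big(W_k(t)\mid W_k(\mathcal S_{m+1})\big)\le\varepsilon n.$$

The dimension in this sum is at least one whenever $t$ is not $k$-observable, which proves (a).

(b) Take a test forest of complete trees of height $\ell=\lfloor1/(4\sigma)\rfloor$. Call a leaf *clear* if its path to the root contains no sensor other than the root. This event has probability $(1-\sigma)^\ell\ge3/4$.

If a tree has $Y$ clear leaves, Lemma 3 shows that each of them needs order at least $Y$. Moreover,

$$\mathbb E\big[Y\,\mathbf 1_{Y\ge\Delta^\ell/4}\big]\ge\mathbb EY-\Delta^\ell/4\ge\Delta^\ell/2.$$

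Each tree has fewer than $2\Delta^\ell$ nodes, and the claim follows. ∎

**Remark 1** (Networks with hubs). Suppose only that $\kappa_\Delta\le\varphi(\Delta)n$ for all $\Delta$, where $\varphi(\Delta)\to0$. This holds whenever the in-degrees have a uniformly bounded moment of some order greater than one. Then part (a) holds with some $k=k(\varphi,\sigma,\varepsilon)$.

Indeed, $|\overline{\mathcal Y}|\le(\Delta+1)|\mathcal Y|+\varphi(\Delta)n$ for all $\mathcal Y$ and $\Delta$. Applying this $L$ times, with a suitable $\Delta$ each time, gives a $\delta>0$ such that $|\mathcal B_0|\le\delta n$ implies $|\mathcal B_L|\le h\varepsilon n/2$. Choose $\Delta$ and $d$ in Algorithm 1 with $1/(d+1)+\varphi(\Delta)\le\delta$. The rest of the proof is unchanged.

## IV. Network geometry and observer size

**Definition 3.** A family of graphs is *amenable* if, for every $\delta>0$, there is an $M$ such that each member can be partitioned into parts of at most $M$ nodes, with at most $\delta n$ links between different parts. For $\gamma>0$, a graph is *$(\gamma,\mu)$-expanding* if $|\partial\mathcal Y|\ge\gamma|\mathcal Y|$ whenever $|\mathcal Y|\le\mu$. Expanders correspond to fixed $\gamma$ and $\mu=n/2$.

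**Theorem 3.** *Fix an amenable family with in- and out-degrees at most $\Delta$, and let $\sigma,\varepsilon\in(0,1/2]$. There are integers $k$ and $M$, and a partition of each member into parts of at most $M$ nodes, with the following property.*

*Let the weights and $\mathcal S_0$ be arbitrary, and let $\mathcal S$ be as in Theorem 2. Apart from an expected number of at most $\varepsilon n$ exceptions, every node functionally observable from $\mathcal S_0$ is $k$-observable from the sensors in its own part. Its observer can be computed from the equations of that part alone and has size at most $(M+1)(k+1)$.*

*Proof.* Take $k=k(\Delta,\sigma/2,\varepsilon/2)$ from Theorem 2. We may assume that $\mathcal S\supseteq\mathcal S_1\cup\mathcal R$, where $\mathcal S_1$ is the union of $\mathcal S_0$ and a random set of density $\sigma/2$, and $\mathcal R$ is an independent random set of density $\sigma/2$.

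Choose a partition with at most $\delta n$ links between parts. Let $\mathcal E$ be the set of nodes that can be reached from another part along at most $k$ links. Then $|\mathcal E|\le(\Delta+1)^k\delta n$. For $v\notin\mathcal E$ and $j\le k$, the row $\boldsymbol e_vA^j$ is supported in the part of $v$ and is determined by the rows of $A$ in that part.

Let $\mathcal Y$ be the set of nodes outside $\mathcal E$ that are $k$-observable from $\mathcal S_1$. Then

$$\dim\big(W_k(\mathcal Y)\mid W_k(\mathcal S_1\setminus\mathcal E)\big)\le(k+1)|\mathcal E|.$$

Apply Lemma 4 conditionally on $\mathcal S_1$. Apart from an expected number of at most $2(k+1)|\mathcal E|/\sigma$ exceptions, every $t\in\mathcal Y$ satisfies $W_k(t)\subseteq W_k(\mathcal S\setminus\mathcal E)$.

Projecting this inclusion onto the coordinates of the part of $t$ removes the sensors of all other parts. Equation (2) can therefore be formed and solved within that part. The expected total number of exceptions is at most

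$$\varepsilon n/2+|\mathcal E|+2(k+1)|\mathcal E|/\sigma,$$

which is at most $\varepsilon n$ if $\delta$ is small enough in terms of $\Delta$, $\sigma$, and $\varepsilon$. ∎

**Theorem 4.** *Consider a $(\gamma,\mu)$-expanding network with in- and out-degrees at most $\Delta$, a self-link at every node, and generic weights.*

*(a) For any set of $q\le\gamma\mu/2$ sensors, at most $q/\gamma$ unmeasured nodes have an observer of size at most $\mu/(4\Delta+8)$.*

*(b) For every $\varepsilon>0$, there is a $\sigma_0=\sigma_0(\Delta,\gamma,\varepsilon)>0$ with the following property. If $\mathcal S$ is a random set of density at most $\sigma_0$, then any given node $t$ satisfies both statements below with probability at least $1-\varepsilon$:*

- *Every observer of $t$ has size greater than $\mu/(2\Delta+4)$.*
- *Every matrix $F_0$ of coordinate rows that includes $\boldsymbol e_t$ and satisfies the design condition of [4, Eq. (4)], namely $\operatorname{row}(F_0A)\subseteq\operatorname{row}(F_0)+W_1(\mathcal S)$, has more than $\mu$ rows.*

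The proof shows that a small observer requires a small region containing at least as many sensors as boundary nodes.

**Definition 4.** A nonempty set $\mathcal P$ is a *window* for $\mathcal S$ if the submatrix of $sI-A$ with rows $\mathcal P$ and columns $\overline{\mathcal P}\setminus\mathcal S$ has full column rank over $\mathbb R(s)$.

Counting rows and columns shows that every window satisfies

$$|\overline{\mathcal P}\setminus\mathcal S|\le|\mathcal P|,\qquad\text{that is,}\qquad|\partial\mathcal P|\le|\mathcal S\cap\overline{\mathcal P}|.\tag{6}$$

A window remains a window when $\mathcal S$ is enlarged. A union of windows is also a window, because a right null vector for the union restricts to a right null vector for each member.

**Lemma 5** (Small observers have small windows). *Suppose that the in-degree is at most $\Delta$, every node has a self-link, and the weights are generic. Let $t\notin\mathcal S'$ have an observer of order $k$ that reads $\mathcal S'$, and put $q'=|\mathcal S'|$. Then there is a window $\mathcal P$ for $\mathcal S'$ such that $\overline{\mathcal P}$ is connected, $t\in\overline{\mathcal P}$, and*

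$$|\mathcal P|\le(2\Delta+4)(q'+1)(k+1).$$

*Proof.* Put $\mathcal U=\mathcal S'\cup\{t\}$. By Lemma 1, there are polynomials $b_u(s)=\sum_{j\le k}b_{uj}s^j$, for $u\in\mathcal U$, with $b_t\ne0$ and $\sum_u\boldsymbol e_ub_u(A)=0$. Define the polynomial row

$$\boldsymbol p(s)=\sum_{u\in\mathcal U}\sum_{j=1}^kb_{uj}\sum_{i+l=j-1}s^l\,\boldsymbol e_uA^i.$$

Telescoping gives

$$\boldsymbol p(s)(sI-A)=\sum_{u\in\mathcal U}b_u(s)\boldsymbol e_u.\tag{7}$$

Let $\mathcal Q=\{v:p_v\ne0\}$.

*Step 1: every node of $\mathcal Q$ is $k$-dependent on $\mathcal U$.* Fix $v\in\mathcal Q$. On tuples of polynomials of degree at most $k$, consider the linear map

$$\Phi_\tau:(c_u)_{u\in\mathcal U}\longmapsto\sum_u\boldsymbol e_u\,c_u\big(A+\tau\boldsymbol e_v^{\mathsf T}\boldsymbol e_v\big).$$

The minors of $\Phi_0$ are integer polynomials in the nonzero entries of $A$, one of which is $A_{vv}$. By genericity, a minor that vanishes at $\tau=0$ vanishes for all $\tau$. The rank of $\Phi_\tau$ is therefore constant near zero, and the null vector $b=(b_u)$ extends to a smooth family of null vectors $b(\tau)$.

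Differentiating $\Phi_\tau b(\tau)=0$ shows that $\Phi_0'b\in\operatorname{im}\Phi_0=W_k(\mathcal U)$. On the other hand,

$$\Phi_0'b=\sum_{u,j}b_{uj}\sum_{i+l=j-1}\big(\boldsymbol e_uA^i\boldsymbol e_v^{\mathsf T}\big)\,\boldsymbol e_vA^l=\boldsymbol e_v\,p_v(A).$$

Since $p_v$ is nonzero and has degree less than $k$, the claim follows.

*Step 2: $\mathcal Q$ contains a window.* Call a row $\boldsymbol\pi$ over $\mathbb R(s)$ *admissible* if $\boldsymbol\pi(sI-A)$ vanishes outside $\mathcal U$ and is nonzero at $t$. By (7), $\boldsymbol p$ is admissible. Choose an admissible $\boldsymbol\pi$ whose support $\mathcal P\subseteq\mathcal Q$ is minimal under inclusion. Then $t\in\overline{\mathcal P}$.

The set $\overline{\mathcal P}$ is connected. Otherwise, since each row of $sI-A$ has connected support, we could discard the entries of $\boldsymbol\pi$ outside the component of $t$.

Let $Q$ be the submatrix of $sI-A$ with rows $\mathcal P$ and columns $\overline{\mathcal P}\setminus\mathcal U$, so that $\boldsymbol\pi_{\mathcal P}Q=0$. Its nonzero entries are algebraically independent over $\mathbb Q$, and hence changing one of them cannot increase its rank.

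Suppose that $Q\boldsymbol\xi=0$ with $\xi_u\ne0$ for some $u$. Column $u$ has a nonzero entry in some row $v\in\mathcal P$. Since $\pi_v\ne0$, the coordinate column of $v$ lies outside the column space of $Q$. Since $\xi_u\ne0$, the coordinate row of $u$ lies outside its row space. Changing the entry $(v,u)$ would then increase the rank, which is a contradiction.

The columns of $Q$ are thus independent. Column $t$ of the same rows lies outside their span, because $\boldsymbol\pi$ does not annihilate it. Hence $\mathcal P$ is a window for $\mathcal S'$.

*Step 3: the window is small.* For $v\in\mathcal P\setminus\mathcal U$, admissibility gives

$$\pi_v\,(s-A_{vv})=\sum_{w\in\mathcal P\setminus\{v\}}\pi_wA_{wv}.$$

Thus $v$ has a link to some $w\in\mathcal P$ with $\deg\pi_w>\deg\pi_v$, where the degree of a rational function is that of its numerator minus that of its denominator. Following such links, every node of $\mathcal P$ reaches $\mathcal U\cap\mathcal P$ within $\mathcal P$. By Lin's theorem, $A_{\mathcal P}$ is observable from $\mathcal U\cap\mathcal P$.

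Put $\mathcal V=\mathcal U\cup\partial\mathcal P$, so that $|\mathcal V|\le2q'+1$ by (6). By step 1, Lemma 2 applies with $d=k$. Together with the observability just proved, it shows that every vector annihilated by $W_{(\Delta+2)k}(\mathcal V)$ vanishes on $\mathcal P$. Hence $W_0(\mathcal P)\subseteq W_{(\Delta+2)k}(\mathcal V)$, and

$$|\mathcal P|\le(2q'+1)\big((\Delta+2)k+1\big)\le(2\Delta+4)(q'+1)(k+1).\qquad∎$$

*Proof of Theorem 4.* (a) By Lemma 5, each unmeasured node with such an observer lies in $\overline{\mathcal P}$ for some window $\mathcal P$ with at most $\mu/2$ nodes. Form the union of these windows, one at a time.

If the current union has at most $\mu/2$ nodes, the next has at most $\mu$. Expansion and (6) then show that it has at most $q/\gamma\le\mu/2$ nodes. By induction, the final union $\mathcal P$ satisfies $|\overline{\mathcal P}\setminus\mathcal S|\le|\mathcal P|\le q/\gamma$.

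(b) Put $\beta=\gamma/[(\Delta+1)(1+2\gamma)]$. We show that, if either statement fails, then

$$\text{some connected set }\mathcal Y\ni t\text{ satisfies }|\mathcal S\cap\mathcal Y|\ge\beta|\mathcal Y|.\tag{8}$$

If $t\in\mathcal S$, take $\mathcal Y=\{t\}$. If $t\notin\mathcal S$ and the first statement fails, Lemma 5 gives a window with $|\mathcal P|\le\mu$. For $\mathcal Y=\overline{\mathcal P}$, expansion and (6) give

$$|\mathcal S\cap\mathcal Y|\ge|\partial\mathcal P|\ge\frac{\gamma}{1+\gamma}|\mathcal Y|\ge\beta|\mathcal Y|.$$

If the second statement fails, let $\mathcal Z$ be the connected component of $t$ among the nodes selected by $F_0$, so that $|\mathcal Z|\le\mu$. For $u\in\partial\mathcal Z$, column $u$ is nonzero in $F_0A$ and zero in $F_0$. The design condition then forces $u$ to be a sensor or to have a link to one.

Choose one such sensor for each $u$, and let $\mathcal Y$ consist of $\overline{\mathcal Z}$ and the chosen sensors. This set is connected and has at most $(2+1/\gamma)|\partial\mathcal Z|$ nodes. It contains at least $|\partial\mathcal Z|/(\Delta+1)$ sensors, so (8) holds again.

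A connected set of $j$ nodes containing $t$ is traced by a walk of length $2(j-1)$ around a spanning tree. There are thus at most $(2\Delta)^{2j}$ such sets. At density $\sigma$, each contains at least $\beta j$ sensors with probability at most $2^j\sigma^{\beta j}$. The probability of (8) is therefore at most

$$\sum_{j\ge1}\big(8\Delta^2\sigma^\beta\big)^j,$$

which is at most $\varepsilon$ for all sufficiently small $\sigma$. ∎

**Corollary 1.** *Consider a sequence of connected, undirected, vertex-transitive graphs with degree at most $\Delta$ and $n\to\infty$. Replace each edge by two opposite links, add a self-link at every node, and choose generic weights. The following are equivalent:*

1. *For all $\sigma,\varepsilon\in(0,1/2]$, there is a $K$ such that, in all sufficiently large members with random sensors of density $\sigma$, the expected fraction of nodes having no observer of size at most $K$ is at most $\varepsilon$.*
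2. *The sequence is amenable.*

*Proof.* Suppose that the sequence is amenable. By Lin's theorem, each network is observable from a single node. Apply Theorem 3 with that node as $\mathcal S_0$ and with $\varepsilon/2$ in place of $\varepsilon$. The observers outside its part use only the random sensors. Its part has at most $M\le\varepsilon n/2$ nodes for large $n$, so statement 1 holds.

Conversely, suppose that statement 1 holds, and fix $\gamma>0$. Take $\varepsilon=1/4$ and $\sigma=\min\{1/2,\sigma_0(\Delta,\gamma,1/4)\}$. Let $K$ be the corresponding size bound, and put $\mu=(2\Delta+4)K$. By Theorem 4(b), no sufficiently large member is $(\gamma,\mu)$-expanding. Each therefore contains a nonempty set $\mathcal Y$ with $|\mathcal Y|\le\mu$ and $|\partial\mathcal Y|<\gamma|\mathcal Y|$.

We now use a standard random covering argument [20]. Apply independent, uniformly random graph automorphisms to $\mathcal Y$, and assign each node to the first image containing it. This almost surely produces a partition into parts of at most $\mu$ nodes.

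An edge is cut only if the first image meeting it contains exactly one of its endpoints. By transitivity, an image meets a given edge with probability at least $|\mathcal Y|/n$. Each image has at most $\Delta|\partial\mathcal Y|$ edges with exactly one endpoint in it. The expected number of cut edges is thus at most

$$\frac{n}{|\mathcal Y|}\,\Delta|\partial\mathcal Y|<\Delta\gamma n.$$

Some partition therefore cuts at most $2\Delta\gamma n$ links. The finitely many smaller members can be left undivided. Since $\gamma$ was arbitrary, the sequence is amenable. ∎
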